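\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Exact Complexity of the Randomized Midpoint Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized midpoint method of Shen and Lee samples from $p^*\propto\exp(-f)$, where $f:\R^d\to\R$ is $m$-strongly convex and has condition number $\kappa$. They proved that $\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$ steps give 2-Wasserstein error $\epsilon\sqrt{d/m}$. We show that, with the best step size, the worst-case number of steps is
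\[
\Theta\Big(\kappa\,\min\Big\{\frac{1}{\epsilon^{2/3}},\frac{d^{1/6}}{\epsilon^{1/3}}\Big\}\log\frac1\epsilon\Big)
\]
whenever $d$, $\kappa$ and $1/\epsilon$ exceed a universal constant. So the first term of their bound can be dropped. The second is optimal jointly in $\kappa$ and $\epsilon$ when $d\ge1/\epsilon^2$, and it can be improved in lower dimensions.

No Gaussian target gives this lower bound. We construct a target in which the zero-mean noise of the random midpoints becomes a steady force on one weakly confined coordinate. The matching upper bound comes from coupling the algorithm to a chain that preserves $p^*$ exactly.
\end{abstract}

\section{Introduction}

This paper asks how many steps the randomized midpoint method needs to sample from a strongly log-concave distribution. Shen and Lee \cite{SL} introduced the method in 2019 as a discretization of the underdamped Langevin diffusion (ULD). It uses two gradients per step, needs no smoothness beyond a Lipschitz gradient, and has served as the benchmark for many later samplers \cite{ACZ,CCLZ,KN,SN}.

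Let $p^*\propto e^{-f}$ with $mI_d\preceq\nabla^2f\preceq LI_d$, and let $\kappa=L/m$. Following \cite{SL}, we measure the error against $D=\sqrt{d/m}$ and ask for an output $x_N$ with
\begin{equation}\label{eq:goal}
W_2(x_N,p^*)\le\epsilon D .
\end{equation}
The guarantee of \cite{SL} is $N=\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$. Later work improved one term or the other by changing the algorithm \cite{ACZ,SN}. For the original algorithm, Chen, Chewi, Lu and Zhang \cite{CCLZ} recently proved a lower bound of $\tilde\Omega(d^{1/6}/\epsilon^{1/3})$ when $\kappa$ is bounded and $\epsilon\sqrt d$ is small. This bound does not grow with $\kappa$, and it does not match the upper bound even for bounded $\kappa$. They leave better upper bounds as an open question.

We close the gap in all three parameters, including the logarithm. (See Table~\ref{tab}.) In the normalization $\sqrt m\,W_2\le\varepsilon$ of \cite{CCLZ}, with $\varepsilon\le1$, the answer reads $\Theta\big(\kappa(d/\varepsilon)^{1/3}\log(d/\varepsilon)\big)$.

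\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|}
\hline
\textbf{Algorithm} & \textbf{Number of steps}\\ \hline\hline
Double randomized midpoint \cite{ACZ} & $\tilde O(\kappa/\epsilon^{2/3})$\\ \hline
Poisson midpoint \cite[Remark 4]{SN} & $\tilde O\big((\kappa^{7/6}d^{1/6}+\kappa^{13/10}d^{1/5})/\epsilon^{1/3}\big)$\\ \hline
Deterministic midpoint \cite{CCLZ} & $\tilde O(\kappa^{5/4}/\epsilon^{1/2})$\\ \hline\hline
Randomized midpoint \cite{SL,YKD} & $\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$\\ \hline
Randomized midpoint \cite{CCLZ} & $\tilde\Omega(d^{1/6}/\epsilon^{1/3})$ for small $\epsilon\sqrt d$\\ \hline
Randomized midpoint (this paper) & $\Theta\big(\kappa\min\{1/\epsilon^{2/3},\,d^{1/6}/\epsilon^{1/3}\}\log\frac1\epsilon\big)$\\ \hline
\end{tabular}
\caption{Steps needed for \eqref{eq:goal} by midpoint discretizations of ULD. The cited results have their own conditions on the initialization and the parameter range.}\label{tab}
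\end{table}

\subsection{Contributions}

We show that the worst-case long-run error of the method with step size $h$ has order
\begin{equation}\label{eq:bias}
\frac1{\sqrt m}\min\big\{\sqrt{dh^3},\,dh^3\big\}.
\end{equation}
The proof has three parts.
\begin{enumerate}
\item We construct a smooth target on which the \emph{mean} of the output is wrong by \eqref{eq:bias}, even though the quadrature rule is unbiased. When $dh^3\ge1$, this exceeds the error on every Gaussian target by a factor of order $\sqrt\kappa$.
\item We show that the predictor error, which produces the term $\kappa^{7/6}/\epsilon^{1/3}$ in \cite{SL}, is harmless. It sits inside the argument of $\nabla f$, where co-coercivity controls it.
\item We absorb the quadrature error by a measure-preserving flow that moves the random midpoint together with the noise. This gives the term $dh^3$ with no loss in $\kappa$.
\end{enumerate}
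The result concerns Algorithm~1 of \cite{SL}, with its friction and initialization, and with any constant step size $h>0$. It is not a lower bound for all samplers. We do not treat other frictions or varying step sizes, and we make no attempt to optimize constants.

\subsection{Paper Organization}

Section~\ref{sec:back} reviews earlier work, and Section~\ref{sec:not} fixes notation. Section~\ref{sec:res} describes the algorithm and the hard distribution and states the results. The proofs are in the appendices. Appendices~\ref{app:uld}--\ref{app:upper} prove the upper bound, Appendices~\ref{app:hard} and~\ref{app:lower} analyze the hard distribution, and Appendix~\ref{app:main} derives the number of steps.

\section{Background}\label{sec:back}

An unadjusted sampler has two sources of error: the diffusion needs time to mix, and the discretization changes its limit. The first dictates the total time $Nh$, and the second dictates $h$.

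\subsection{Upper Bounds}

The analysis in \cite{SL} runs the algorithm and ULD with one Brownian motion and uses the contraction of ULD from \cite{CCBJ}. Yu, Karagulyan and Dalalyan \cite{YKD} refined it and obtained the same exponents. Altschuler, Chewi and Zhang \cite{ACZ} removed the $\kappa^{7/6}$ term by adding a second midpoint, and their bound holds in KL divergence.

A centered perturbation of Gaussian noise changes its law only to second order. Building on Zhai \cite{Zhai}, the papers \cite{KN,SN} used this principle for the Poisson midpoint method. It was extended in \cite{Picard,CCLZ} to dependent perturbations and to non-Gaussian base measures. Our Lemma~\ref{lem:absorb} is another form of it. Its extra feature is that it also returns a new independent midpoint close to the old one, so it can be applied twice in one step. Its proof resembles the Nos\'e--Hoover thermostat \cite{Hoover}.

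For well-conditioned targets, other samplers now need far fewer gradients in high dimension \cite{Picard,OAI}.

\subsection{Lower Bounds}

Cao, Lu and Wang \cite{CLW} proved that no algorithm with $N$ queries tracks a given ULD path over a fixed time to error $o(\sqrt d\,N^{-3/2})$. This does not constrain the law of the output, and the dependence on $\kappa$ was left open. Mixing-time lower bounds for particular chains are known for Metropolized methods \cite{LST} and for Strang splittings of ULD \cite{BR}.

The closest work is \cite{CCLZ}, and our construction shares two ideas with it. First, its Gaussian lower bound rests on the fact that all coordinates use the same midpoint, which makes the norm of the iterate fluctuate. Second, for the deterministic overdamped Heun method, it gains a factor $\kappa$ by coupling oscillatory coordinates to a weakly confined one. For the randomized midpoint method, the leading error has mean zero and changes sign long before a weakly confined coordinate can respond. We therefore need a coupling that turns the \emph{variance} of this error into a force. We compute the effect by a telescoping sum in the manner of Talay and Tubaro \cite{TT}.

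\section{Notations and Definitions}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and for the operator norm of a multilinear map. For a random vector, $\|Y\|_p=(\E|Y|^p)^{1/p}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Assumptions on $f$}

Multiplying positions and velocities by $\sqrt L$ does not change $h$, $N$ or $\epsilon$. So we take $L=1$, $m=1/\kappa$ and $D=\sqrt{\kappa d}$. Let $\F_{d,\kappa}$ be the set of $f\in C^2(\R^d)$ with $\kappa^{-1}I_d\preceq\nabla^2f\preceq I_d$. If $\delta=x-x'$ and $g=\nabla f(x)-\nabla f(x')$, then $g$ is an averaged Hessian applied to $\delta$, so
\begin{equation}\label{eq:coco}
\ip{\delta}{g}\ge\max\{m|\delta|^2,\,|g|^2\}.
\end{equation}

\subsection{Wasserstein Distance}

The distance $W_2$ between two laws is the infimum of $\|X-Y\|_2$ over their couplings. We identify a random vector with its law. Two lower bounds will be used: $W_2(X,Y)\ge|\E X-\E Y|$ and $W_2(X,Y)\ge\big|\|X\|_2-\|Y\|_2\big|$.

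We define $N^*(d,\kappa,\epsilon)$ as the least $N$ for which some $h>0$ makes Algorithm~\ref{alg} satisfy \eqref{eq:goal} for every $f\in\F_{d,\kappa}$.

\section{Algorithm and Results}\label{sec:res}

\subsection{Underdamped Langevin Diffusion (ULD)}

With $L=1$, ULD is
\[
\dd X_t=V_t\dd t,\qquad \dd V_t=-2V_t\dd t-\nabla f(X_t)\dd t+2\dd B_t .
\]
Its stationary law $\Pi$ has $X\sim p^*$ and an independent $V\sim N(0,I_d)$. Let $k(t)=(1-e^{-2t})/2$, so that $0\le k(t)\le\min\{t,1/2\}$, and let $\tilde k(t)=\int_0^tk$. Then
\begin{equation}\label{eq:X}
X_t=X_0+k(t)V_0-\int_0^tk(t-s)\nabla f(X_s)\dd s+2\int_0^tk(t-s)\dd B_s .
\end{equation}
We write a state as $z=(q,v)$ with $q=2x+v$. Define $A_t(q,v)=(q,e^{-2t}v)$ and $K_tg=(g,e^{-2t}g)$. The state of ULD satisfies
\begin{equation}\label{eq:Z}
Z_t=A_tZ_0-\int_0^tK_{t-s}\nabla f(X_s)\dd s+2\int_0^tK_{t-s}\dd B_s .
\end{equation}
Since $|z|^2=2(|x|^2+|x+v|^2)$, the usual contraction estimate takes the following form.

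\begin{lem}[{\cite[Theorem 5]{CCBJ}, \cite[Lemma 1]{SL}}]\label{lem:contr}
If $f\in\F_{d,\kappa}$, two solutions of \eqref{eq:Z} with the same Brownian motion satisfy $\E|Z_t-Z_t'|^2\le e^{-t/\kappa}\E|Z_0-Z_0'|^2$.
\end{lem}

\subsection{Randomized Midpoint Method}

\begin{algorithm}
\caption{Randomized Midpoint Method for ULD \cite{SL}}\label{alg}
Let $x_0$ be the minimizer of $f$, and let $v_0=0$. For $n=1,\dots,N$, draw $\alpha_n$ uniformly from $[0,1]$ and an independent Brownian motion $B$ on $[0,h]$. With $\tau=\alpha_nh$, set
\begin{align*}
\hat x_n&=x_{n-1}+k(\tau)v_{n-1}-\tilde k(\tau)\nabla f(x_{n-1})+2\textstyle\int_0^\tau k(\tau-s)\dd B_s,\\
x_n&=x_{n-1}+k(h)v_{n-1}-hk(h-\tau)\nabla f(\hat x_n)+2\textstyle\int_0^hk(h-s)\dd B_s,\\
v_n&=e^{-2h}v_{n-1}-he^{-2(h-\tau)}\nabla f(\hat x_n)+2\textstyle\int_0^he^{-2(h-s)}\dd B_s .
\end{align*}
\end{algorithm}

In the coordinates $(q,v)$, a step of Algorithm~\ref{alg} is
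\begin{equation}\label{eq:step}
z_n=A_hz_{n-1}-hK_{h-\tau}\nabla f(\hat x_n)+2\int_0^hK_{h-s}\dd B_s .
\end{equation}
A general systematic error in this recursion adds up over $\kappa/h$ steps. Three kinds of error cost less: errors of mean zero, errors inside the argument of $\nabla f$, and errors in $v$ that leave $q$ fixed. We build a chain with law exactly $\Pi$ that differs from \eqref{eq:step} only by errors of these kinds. This gives the following bound, proved in Appendix~\ref{app:upper}.

\begin{thm}[Upper Bound]\label{thm:upper}
There is a universal $h_0\in(0,1]$ such that, for all $d,\kappa\ge1$, $f\in\F_{d,\kappa}$, $h\le h_0$ and $N\ge0$,
\[
W_2(x_N,p^*)\le Ce^{-cNh/\kappa}\sqrt{\kappa d}+C\sqrt\kappa\,\min\big\{\sqrt{dh^3},\,dh^3\big\}.
\]
If $f$ is quadratic, the last term can be replaced by $C\sqrt{dh^3}$.
\end{thm}

The last statement shows that $O\big((\kappa+(\kappa/\epsilon)^{2/3})\log\frac1\epsilon\big)$ steps suffice for all Gaussian targets. A lower bound of $\kappa/\epsilon^{2/3}$ therefore needs a different example.

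\subsection{A Hard Distribution}\label{sec:hard}

Write a point as $(y,w)\in\R^{d-1}\times\R$. Fix a smooth function $\chi$, supported in $(-2,2)^2$, with $\chi(a,b)=a^2b$ on $[-1,1]^2$. For $1\le\sigma\le\sqrt{d-1}/4$, $\eta\ge0$ and $0<\mu\le\lambda$, define
\begin{equation}\label{eq:hard}
\begin{gathered}
P(y,w)=-\sigma^2\chi\Big(\frac{|y|-\sqrt{d-1}}{\sigma},\frac w\sigma\Big),\qquad F(y,w)=\frac{|y|^2+w^2}2+\eta P(y,w),\\
f(x)=F(\Lambda^{1/2}x),\qquad \Lambda=\mathrm{diag}(\lambda I_{d-1},\mu).
\end{gathered}
\end{equation}
We will take $\eta$ and $\lambda$ to be small constants and $\mu=2/\kappa$. Then $y$ relaxes in constant time, while $w$ needs time of order $\kappa$.

The idea is as follows. Each step dilates $y$ by a random factor $1\pm\Theta(h^2)$ determined by $\alpha_n$. These dilations make $|y|$ fluctuate by about $\sqrt{dh^3}$, on top of its natural fluctuation of order one. Near the sphere $|y|=\sqrt{d-1}$, the term $\eta P$ pushes $w$ with force $\eta(|y|-\sqrt{d-1})^2/\sigma$. So the algorithm feels an excess force of order $dh^3/\sigma$, always in the same direction. We take $\sigma$ of order $1+\sqrt{dh^3}$, just large enough to contain the fluctuations. Undoing the scaling by $\Lambda^{1/2}$ multiplies the displacement of $w$ by $\sqrt{\kappa/2}$. Appendix~\ref{app:lower} turns this picture into a proof.

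\begin{thm}[Lower Bound]\label{thm:lower}
For every $H\ge1$ there are $c_1,C_1>0$, depending only on $H$, with the following property. For all $d,\kappa\ge C_1$ and $0<h\le H$, there is a $C^\infty$ function $f\in\F_{d,\kappa}$ of the form \eqref{eq:hard} such that, whenever $Nh\ge12\kappa\log(C_1/h)$,
\[
W_2(x_N,p^*)\ge|\E x_N-\E_{p^*}X|\ge c_1\sqrt\kappa\,\min\big\{\sqrt{dh^3},\,dh^3\big\}.
\]
\end{thm}

Two Gaussian targets rule out very large steps and early stopping. Together with the two theorems, they give the main result. (See Appendix~\ref{app:main}.)

\begin{thm}[Main Result]\label{thm:main}
For all $d,\kappa\ge C$ and $0<\epsilon\le1/C$,
\[
N^*(d,\kappa,\epsilon)=\Theta\Big(\kappa\,\min\Big\{\frac1{\epsilon^{2/3}},\frac{d^{1/6}}{\epsilon^{1/3}}\Big\}\log\frac1\epsilon\Big),
\]
with universal implied constants. The upper bound holds for all $d,\kappa\ge1$ and $\epsilon\le1/2$, and it is attained at $h=c\max\{\epsilon^{2/3},\epsilon^{1/3}d^{-1/6}\}$.
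\end{thm}

\appendix

\section{Properties of the ULD}\label{app:uld}

For a solution of ULD on $[0,h]$, let $\bar V=\sup_{s\le h}|V_s|$.

\begin{lem}\label{lem:mom}
Let $f\in\F_{d,\kappa}$, $Z_0\sim\Pi$ and $h\le1$. Then $\|\nabla f(X_s)\|_8\le C\sqrt d$ and $\|\bar V\|_8\le C\sqrt d$. The initial state $z_0$ of Algorithm~\ref{alg} satisfies $\E|z_0-Z_0|^2\le6\kappa d$.
\end{lem}

\begin{proof}
For even $p$, integration by parts under $p^*$ gives
\[
\E|\nabla f|^p=\E\,\mathrm{div}(|\nabla f|^{p-2}\nabla f)\le(d+p-2)\E|\nabla f|^{p-2},
\]
which proves the first bound. The second follows from Doob's inequality and
\[
|V_t|\le|V_0|+\int_0^h|\nabla f(X_s)|\dd s+2\Big|\int_0^te^{2s}\dd B_s\Big| .
\]
Finally, $m\E|X_0-x_0|^2\le\E\ip{X_0-x_0}{\nabla f(X_0)}=d$, so $\E|z_0-Z_0|^2\le4\kappa d+2d$.
\end{proof}

We next split the quadrature error. For any solution and any $h>0$, put $\tau=\alpha h$ and $g_s=\nabla f(X_s)-\nabla f(X_h)$. Then
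\begin{equation}\label{eq:quad}
\int_0^hK_{h-s}\nabla f(X_s)\dd s-hK_{h-\tau}\nabla f(X_\tau)
=\int_0^h(K_{h-s}g_s-K_{h-\tau}g_\tau)\dd s+\big(0,\xi(\alpha)\nabla f(X_h)\big),
\end{equation}
where $\xi(a)=k(h)-he^{-2h(1-a)}$. Both terms on the right have mean zero over $\alpha$, and
\begin{equation}\label{eq:xi}
\int_0^1\xi=0,\qquad 2h^2e^{-2h}\le-\xi'\le2h^2,\qquad|\xi|\le2h^2 .
\end{equation}
Let $\bar Z$ be the result of one step that uses the exact midpoint:
\[
\bar Z=A_hZ_0-hK_{h-\tau}\nabla f(X_\tau)+2\int_0^hK_{h-s}\dd B_s .
\]
Then $\bar Z-Z_h$ equals \eqref{eq:quad}. Since $|g_s|\le h\bar V$,
\begin{equation}\label{eq:strong}
|\bar Z-Z_h|\le3h^2\bar V+2h^2|\nabla f(X_h)| .
\end{equation}

\section{One Step of Algorithm~\ref{alg}}\label{app:step}

\begin{lem}\label{lem:step}
Let $f\in\F_{d,\kappa}$, and let $h$ be at most a small universal $h_0$. Let $(z,Z_0)$ be square integrable and independent of $(\alpha,B)$, with $Z_0\sim\Pi$. Let $z^+$ be the result of one step of Algorithm~\ref{alg} from $z$. Suppose that $Z^+$ satisfies
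\[
\bar Z-Z^+=M+(0,r),\qquad\E[M\mid z,Z_0]=0 .
\]
Then
\[
\E|z^+-Z^+|^2\le(1-chm)\E|z-Z_0|^2+C\big(dh^7+\E|M|^2+h^{-1}\E|r|^2\big).
\]
\end{lem}

\begin{proof}
Let $\Delta=z-Z_0$, with position part $\Delta x$ and velocity part $\Delta v$. Let $\hat x$ be the predicted midpoint, $\delta=\hat x-X_\tau$ and $g=\nabla f(\hat x)-\nabla f(X_\tau)$. By \eqref{eq:X},
\[
\delta=\Delta x+k(\tau)\Delta v-\rho,\qquad\rho=\int_0^\tau k(\tau-s)\big(\nabla f(x)-\nabla f(X_s)\big)\dd s .
\]
We have $|\nabla f(x)-\nabla f(X_s)|\le|x-\hat x|+|g|+h\bar V$ and $x-\hat x=X_0-X_\tau-k(\tau)\Delta v+\rho$. Hence $|\rho|\le\frac{h^2}2(|g|+h|\Delta v|+|\rho|+2h\bar V)$, which gives
\begin{equation}\label{eq:rho}
|\rho|\le h^2\big(|g|+h|\Delta v|+2h\bar V\big).
\end{equation}
This bound does not involve $|\Delta x|$, which is why $h_0$ need not depend on $\kappa$.

We expand the square of $z^+-Z^+=A_h\Delta-hK_{h-\tau}g+M+(0,r)$. The cross term of $A_h\Delta$ and $M$ has mean zero. The other terms satisfy
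\begin{align*}
|A_h\Delta|^2&\le|\Delta|^2-(4h-8h^2)|\Delta v|^2,\\
-2h\ip{A_h\Delta}{K_{h-\tau}g}&=-2h\ip{2\delta+2\rho+(e^{-2\tau}+e^{-2(2h-\tau)})\Delta v}{g}\\
&\le-4h\ip\delta g+\tfrac52h|g|^2+2h|\Delta v|^2+8h|\rho|^2,\\
2\ip{A_h\Delta}{(0,r)}&\le\tfrac h2|\Delta v|^2+\tfrac2h|r|^2,\\
|-hK_{h-\tau}g+M+(0,r)|^2&\le6h^2|g|^2+3|M|^2+3|r|^2 .
\end{align*}
Add these bounds, and use \eqref{eq:rho} and $|g|^2\le\ip\delta g$. For small $h_0$,
\[
\E|z^+-Z^+|^2\le\E\Big[|\Delta|^2-h\big(|\Delta v|^2+\ip\delta g\big)+C\big(h^7\bar V^2+|M|^2+h^{-1}|r|^2\big)\Big].
\]
By \eqref{eq:coco} and \eqref{eq:rho},
\[
m|\Delta|^2\le Cm\big(|\delta|^2+|\Delta v|^2+|\rho|^2\big)\le C\big(\ip\delta g+|\Delta v|^2+h^6\bar V^2\big).
\]
The claim follows from these two displays and Lemma~\ref{lem:mom}.
\end{proof}

\section{Absorbing the Quadrature Error}\label{app:absorb}

In this section, we construct $Z^+\sim\Pi$ for which $M$ and $r$ are small. We start with a general lemma.

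\begin{lem}\label{lem:absorb}
Let $Y\in\R^n$ have density proportional to $e^{-U}$, where $U$ is smooth and strongly convex and $\nabla^2U\preceq2I_n$. Let $\alpha$ be uniform on $[0,1]$ and independent of $Y$. Let $b:[0,1]\times\R^n\to\R^n$ be $C^1$ with $\nabla_y^2b$ continuous. Suppose that
\[
\int_0^1b(a,y)\dd a=0,\qquad|\nabla_yb|\le\ell,\qquad|\partial_ab(a,y)|\le\beta(y),
\]
and that $\vartheta=\|\beta(Y)\|_8+\ell\sqrt n$ is positive and finite. Then there is a function $(Y',\alpha')$ of $(Y,\alpha)$, with the same law as $(Y,\alpha)$, such that
\[
\|Y'-Y\|_4+\|\alpha'-\alpha\|_4\le C\vartheta,\qquad\|Y'-Y-b(\alpha,Y)\|_2\le C\vartheta^2 .
\]
If $b$ takes values in a linear subspace, so does $Y'-Y$.
\end{lem}

\begin{proof}
Let $\bar b(a,y)=\int_0^ab(a',y)\dd a'$ and $\zeta=\ip{\nabla U}{\bar b}-\mathrm{div}_y\bar b$. Since $b$ has mean zero in $a$, both $|b|$ and $|\bar b|$ are at most $\beta$.

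We first bound $\zeta$. Fix $a$ and let $s=\pm1/(2\vartheta)$. Since $|s|\ell\le1/2$, the map $y\mapsto y+s\bar b(a,y)$ is a diffeomorphism, and $\log\det(I+s\nabla_y\bar b)\ge s\,\mathrm{div}_y\bar b-s^2\ell^2n$. A change of variables gives
\[
1=\E\big[e^{U(Y)-U(Y+s\bar b)}\det(I+s\nabla_y\bar b)\big]\ge\E e^{-s\zeta(a,Y)-Q},\qquad Q=s^2\big(\beta(Y)^2+\ell^2n\big).
\]
So the positive part of $-s\zeta-Q$ has fourth moment at most $24$. Also $\|Q\|_4\le1/4$. Using both signs of $s$, we get $\|\zeta(a,Y)\|_4\le C\vartheta$.

Now solve
\[
\dot y_t=b(a_t,y_t),\qquad\dot a_t=\zeta(a_t,y_t),\qquad(y_0,a_0)=(Y,\alpha).
\]
The vector field is $C^1$, $b$ grows at most linearly, and $\zeta$ vanishes at $a=0$ and $a=1$. So the flow exists on $\R^n\times[0,1]$ for all times. It preserves the law of $(Y,\alpha)$ by Liouville's theorem, because
\[
\mathrm{div}_y(e^{-U}b)+\partial_a(e^{-U}\zeta)=0 .
\]
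For $t\le1$, it follows that $\|y_t-Y\|_4\le\vartheta$ and $\|a_t-\alpha\|_4\le C\vartheta$. Set $(Y',\alpha')=(y_1,a_1)$. Then
\[
|Y'-Y-b(\alpha,Y)|\le\int_0^1\big(\beta(Y)|a_t-\alpha|+\ell|y_t-Y|\big)\dd t,
\]
and H\"older's inequality finishes the proof.
\end{proof}

We apply Lemma~\ref{lem:absorb} twice. The first term of \eqref{eq:quad} is absorbed by the Brownian motion of the current step. The second is too large for that, and it is absorbed by $\Pi$.

\begin{lem}\label{lem:recouple}
Let $f\in\F_{d,\kappa}$ be $C^\infty$, $h\le1$ and $Z_0\sim\Pi$. There are functions $Z^+,M,r$ of $(Z_0,\alpha,B)$ such that $Z^+\sim\Pi$, $\bar Z-Z^+=M+(0,r)$, and
\[
\E[M\mid Z_0]=0,\qquad\|M\|_2\le Cdh^{7/2},\qquad\|r\|_2\le Cdh^4 .
\]
\end{lem}

\begin{proof}
Let $\varphi=(\varphi_1,\varphi_2)$ be obtained from $1$ and $e^{2s}$ by Gram--Schmidt in $L^2[0,h]$. The derivative of $e^{2s}$ lies in $[2,2e^2]$, so $|\varphi|\le Ch^{-1/2}$ and $|\varphi'|\le Ch^{-3/2}$. Put $G_i=\int_0^h\varphi_i\dd B$ and $B_t^\perp=B_t-\sum_iG_i\int_0^t\varphi_i$. Then $G=(G_1,G_2)\sim N(0,I_{2d})$ is independent of $B^\perp$. Define
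\[
\Gamma(u_1,u_2)=2\sum_{i=1}^2\int_0^h\varphi_i(s)K_{h-s}u_i\dd s,\qquad|\Gamma|\le C\sqrt h .
\]
The entries of $s\mapsto K_{h-s}$ lie in the span of $\varphi_1,\varphi_2$. Therefore $2\int_0^hK_{h-s}\dd B_s=\Gamma G$ and $2K_{h-s}u=\Gamma(\varphi(s)\otimes u)$. So \eqref{eq:quad} becomes
\[
\bar Z=Z_h+\Gamma b(\alpha,G)+\big(0,\xi(\alpha)\nabla f(X_h)\big),\qquad
b(a,G)=\frac12\int_0^h\big(\varphi(s)\otimes g_s-\varphi(ah)\otimes g_{ah}\big)\dd s .
\]

Condition on $(Z_0,B^\perp)$. By \eqref{eq:X}, $X_s$ is $C^1$ in $s$, and it is smooth and $Ch^{3/2}$-Lipschitz in $G$. Also $|g_s|\le h\bar V$ and $|\partial_sg_s|\le\bar V$. Thus Lemma~\ref{lem:absorb} applies to $(G,\alpha)$ with $\ell=Ch^2$ and $\beta=Ch^{3/2}\bar V$. The resulting $\vartheta$ depends on $(Z_0,B^\perp)$, and $\|\vartheta\|_8\le C\sqrt{dh^3}$ by Lemma~\ref{lem:mom}. We obtain $(G',\alpha')$ with
\[
\|G'-G\|_4+\|\alpha'-\alpha\|_4\le C\sqrt{dh^3},\qquad\|G'-G-b(\alpha,G)\|_2\le Cdh^3,
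\]
and $(Z_0,B^\perp,G',\alpha')$ has the same law as $(Z_0,B^\perp,G,\alpha)$.

Let $Z'$ solve ULD from $Z_0$ with the Brownian motion built from $(B^\perp,G')$. Its position satisfies $\|X_s-X_s'\|_2\le C\sqrt d\,h^3$. Define
\[
\tilde Z=Z_h'+\big(0,\xi(\alpha')\nabla f(X_h')\big),\qquad M=\bar Z-\tilde Z .
\]
Given $Z_0$, both $\bar Z$ and $\tilde Z$ have mean $\E[Z_h\mid Z_0]$, so $\E[M\mid Z_0]=0$. Moreover,
\begin{align*}
M={}&\Gamma\big(G+b(\alpha,G)-G'\big)-\int_0^hK_{h-s}\big(\nabla f(X_s)-\nabla f(X_s')\big)\dd s\\
&+\big(0,\xi(\alpha)\nabla f(X_h)-\xi(\alpha')\nabla f(X_h')\big).
\end{align*}
The first two terms have $L^2$ norms at most $Cdh^{7/2}$ and $C\sqrt d\,h^4$. By \eqref{eq:xi}, the third has $L^2$ norm at most
\[
2h^2\|\alpha-\alpha'\|_4\|\nabla f(X_h)\|_4+2h^2\|X_h-X_h'\|_2\le Cdh^{7/2}.
\]

Finally, $Z_h'\sim\Pi$ is independent of $\alpha'$. The potential of $\Pi$ is $U(q,v)=f(\frac{q-v}2)+\frac12|v|^2$, which is strongly convex with $\nabla^2U\preceq2I_{2d}$. Apply Lemma~\ref{lem:absorb} to $(Z_h',\alpha')$ with $b(a,z)=(0,\xi(a)\nabla f(x))$. Here $\ell=2h^2$ and $\beta=2h^2|\nabla f|$, so $\vartheta\le C\sqrt d\,h^2$. We get $Z^+\sim\Pi$ with the same $q$-component as $\tilde Z$, and $\|\tilde Z-Z^+\|_2\le Cdh^4$. Define $r$ by $\tilde Z-Z^+=(0,r)$.
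\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
We may assume $f\in C^\infty$. Indeed, mollification preserves $\F_{d,\kappa}$ and makes $\nabla f$ converge uniformly. So the minimizer converges, $x_N$ converges in $L^2$, and $p^*$ converges in $W_2$.

Start a reference chain from $\Pi$ and advance it by one of two rules. The first rule is $Z^+=Z_h$. Then $r=0$, and $\E|M|^2\le Cdh^4$ by \eqref{eq:strong} and Lemma~\ref{lem:mom}. The second rule is Lemma~\ref{lem:recouple}, for which $\E|M|^2+h^{-1}\E|r|^2\le Cd^2h^7$. Both rules keep the law $\Pi$, and we use the better one. Let $a_n$ be the mean squared distance between $z_n$ and the reference chain. Lemma~\ref{lem:step} gives
\[
a_{n+1}\le(1-ch/\kappa)a_n+Ch\min\{dh^3,d^2h^6\}.
\]
Since $a_0\le6\kappa d$, we get $W_2^2(x_N,p^*)\le a_N\le6\kappa d\,e^{-cNh/\kappa}+C\kappa\min\{dh^3,d^2h^6\}$.

For quadratic $f$, use the first rule and consider one eigenvector of $\nabla^2f$, with eigenvalue $\nu\in[1/\kappa,1]$. This coordinate follows the one-dimensional algorithm for $\nu x^2/2$. In \eqref{eq:strong} and \eqref{eq:rho}, $\bar V$ enters only through the Lipschitz bound on $\nabla f$, so it can be replaced by $\nu\bar V$. Also $\|\nabla f(X_h)\|_2=\sqrt\nu$, and $m$ can be replaced by $\nu$. The recursion for this coordinate becomes $a_{n+1}\le(1-ch\nu)a_n+C\nu h^4$. Hence $a_N\le6\kappa e^{-cNh/\kappa}+Ch^3$, and we sum over the $d$ coordinates.
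\end{proof}

\section{Discretization Error on the Hard Distribution}\label{app:hard}

In Appendices~\ref{app:hard} and~\ref{app:lower}, $f$ is given by \eqref{eq:hard} and $h\le H$. The constants $c,C$ may depend on $H$ and on the fixed function $\chi$. They do not depend on $\eta,\lambda,\mu,\sigma,d,h$ or $N$. We assume that $\eta$ and $\lambda$ are at most a small constant of this kind, and we put
\[
T=Nh,\qquad\theta=\lambda\sqrt{dh^3}.
\]
On the support of $P$ we have $|y|\ge\sqrt{d-1}/2\ge2\sigma$. Hence
\begin{equation}\label{eq:P}
|\nabla^iP|\le C\sigma^{2-i}\qquad(i=1,2,3,4).
\end{equation}
It follows that $\frac12I_d\preceq\nabla^2F\preceq2I_d$, that $f\in\F_{d,2/\mu}$, and that the minimizer is $0$.

We multiply all positions and velocities by $\Lambda^{1/2}$. Then ULD and Algorithm~\ref{alg} keep their form, with $\nabla f$ replaced by $\Lambda\nabla F$ and $B$ by $\Lambda^{1/2}B$. Superscripts $y$ and $w$ denote the two blocks of a vector. We join the Brownian motions of the steps into one Brownian motion on $[0,\infty)$.

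\subsection{The Linear Dynamics}

Consider a block with curvature $\nu\in\{\lambda,\mu\}$. Let $r_1=1-\sqrt{1-\nu}\in[\nu/2,\nu]$ and $r_2=2-r_1$, so that $1\le r_2-r_1\le2$. The solution of $\ddot\phi+2\dot\phi+\nu\phi=0$ from the state $(q,v)$, with position $x=(q-v)/2$, is
\begin{equation}\label{eq:free}
\phi(t)=\frac{(q-r_1x)e^{-r_1t}-(v+r_1x)e^{-r_2t}}{r_2-r_1}.
\end{equation}
Taken in both blocks, we call this the \emph{free response} to a state. Let $J_\nu(t)=\nu(e^{-r_1t}-e^{-r_2t})/(r_2-r_1)$. Then $J_\nu(0)=0$ and
\begin{equation}\label{eq:J}
0\le J_\nu(t)\le\nu e^{-\nu t/2},\qquad\int_0^\infty|\dot J_\nu|\le2\nu,\qquad J_\nu(t)\ge c\nu\ \text{ for }1\le t\le1/\nu .
\end{equation}
Let $\J$ be convolution in time with $J_\lambda$ on the $y$ block and with $J_\mu$ on the $w$ block. By variation of constants, the position of ULD satisfies
\begin{equation}\label{eq:duhamel}
X=\phi+\Xi-\eta\,\J\nabla P(X).
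\end{equation}
Here $\phi$ is the free response to the initial state, and $\Xi$ is the solution from $0$ for $\eta=0$.

The vector $\Xi(t)$ has independent centered Gaussian coordinates. When $\eta=0$, a stationary coordinate has position variance $1$ and velocity variance $\nu$, and it is the sum of a coordinate of $\Xi$ and an independent free response. The free response to $x=1$, $v=0$ is at least $e^{-r_1t}$. So, for a coordinate $i$ with curvature $\nu$,
\begin{equation}\label{eq:var}
e^{-2\nu t}\le1-\mathrm{Var}\,\Xi_i(t)\le Ce^{-\nu t},\qquad\mathrm{Var}\,\dot\Xi_i(t)\le\nu .
\end{equation}

\subsection{The Local Errors}

For $1\le j\le N$, let $z_j^*$ be the state of ULD at time $jh$ when it starts from $z_{j-1}$ at time $(j-1)h$. Write $z_j-z_j^*=\Lambda e_j$, where $\Lambda$ acts on both $q$ and $v$. Let $\phi_j$ be the free response to $\Lambda e_j$. Let $\bar e_j$ and $\bar\phi_j$ be the averages of $e_j$ and $\phi_j$ over $\alpha_j$.

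For $s\in[0,1]$ and $r\ge0$, let $X_{j,s}(r)$ be the position of ULD at time $jh+r$ when it starts from $z_j^*+s\Lambda e_j$ at time $jh$. Write $X_j=X_{j,0}$. This path is independent of $\alpha_j$. Define
\[
\bar\omega(r)=\lambda e^{-\lambda r/2}+\mu e^{-\mu r/2},\qquad\omega(r)=\lambda e^{-r}+\sqrt\lambda\,\bar\omega(r).
\]
These functions are decreasing, and
\begin{equation}\label{eq:omega}
\omega\le3\lambda,\qquad\int_0^\infty e^{\mu r/4}\omega(r)^2\dd r\le C\lambda^2,\qquad\int_0^\infty e^{\mu r/4}\bar\omega(r)\dd r\le C .
\end{equation}

\begin{lem}\label{lem:local}
For all $j$ and $r\ge0$, the following hold.
\begin{enumerate}
\item[(i)] $|\phi_j(r)|\le CE_j\omega(r)$ and $|\bar\phi_j(r)|\le C|\bar e_j|\bar\omega(r)$, where $E_j$ is a random variable with $\|E_j\|_4\le Ch^2\sqrt d$, and $\|\bar e_j\|_4\le C\lambda^{3/2}h^4\sqrt d$.
\item[(ii)] $\|X_{j,s}(r)-\Xi(jh+r)\|_4\le C(\theta+\eta\sigma)$ for $s\in[0,1]$.
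\item[(iii)] If $r\le1$, then $\big\|\phi_j^y(r)+\frac\lambda2e^{-2r}\xi(\alpha_j)X_j^y(r)\big\|_2\le C(\sqrt\lambda+\eta)\lambda h^2\sqrt d$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $R=\sqrt d+\max_{j\le N}(\|x_j\|_4+\lambda^{-1/2}\|v_j\|_4)$, which is finite. We prove the bounds with $R$ in place of $\sqrt d$, and then show that $R\le C\sqrt d$.

Let $(X_t,V_t)_{t\le h}$ be ULD from $z_{j-1}$. Since $|\nabla F(x)|\le2|x|$,
\[
\bar V\le|v_{j-1}|+2\lambda h(|x_{j-1}|+h\bar V)+2\sqrt\lambda\sup_{t\le h}\Big|\int_0^te^{2u}\dd B_u\Big| .
\]
For small $\lambda$, this gives $\|\bar V\|_4\le C\sqrt\lambda R$ and $\|\nabla F(X_h)\|_4\le CR$. By \eqref{eq:X}, $|\hat x_j-X_\tau|\le\lambda h^3\bar V$. So \eqref{eq:quad} yields
\begin{equation}\label{eq:e}
e_j=\big(0,\xi(\alpha_j)\nabla F(X_j(0))\big)+e_j',\qquad|e_j'|\le Ch^2\bar V,\qquad|\bar e_j|\le C\lambda h^4\bar V .
\end{equation}
Put $E_j=|e_j|+\lambda^{-1/2}|e_j'|$. Then $\|E_j\|_4\le Ch^2R$ and $\|\bar e_j\|_4\le C\lambda^{3/2}h^4R$. The $q$-component of $e_j$ has norm at most $\sqrt\lambda E_j$. Hence \eqref{eq:free} gives
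\[
|\phi_j|+|\dot\phi_j|\le CE_j\omega,\qquad|\bar\phi_j|+|\dot{\bar\phi}_j|\le C|\bar e_j|\bar\omega .
\]

The path $X_{j,s}$ is obtained by following ULD from $0$ and adding the jumps $\Lambda e_i$ at the times $ih$ for $i<j$, and $s\Lambda e_j$ at time $jh$. Variation of constants gives
\[
X_{j,s}(r)=\Xi(jh+r)+\Big[\sum_{i<j}\phi_i((j-i)h+r)+s\phi_j(r)\Big]+\mathcal R(r),
\]
where $\mathcal R$ is the contribution of $\eta\nabla P$. By \eqref{eq:P} and \eqref{eq:J}, $|\mathcal R|\le C\eta\sigma$ and $|\dot{\mathcal R}|\le C\lambda\eta\sigma$.

The terms $\phi_i-\bar\phi_i$ are martingale differences for the filtration generated by $B,\alpha_1,\dots,\alpha_i$. Martingale differences $u_i$ in a Hilbert space satisfy $\|\sum u_i\|_4\le3(\sum\|u_i\|_4^2)^{1/2}$, by Burkholder's inequality \cite{Burk} and Minkowski's inequality. So the bracket and its derivative in $r$ have $L^4$ norm at most
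\[
Ch^2R\Big(\sum_{l\ge0}\omega(lh)^2\Big)^{1/2}+C\lambda^{3/2}h^4R\sum_{l\ge0}\bar\omega(lh)\le C\lambda h^{3/2}R,
\]
where we used \eqref{eq:omega} and $h\le H$. Take $s=1$ and $r=0$, and use \eqref{eq:var}. This gives $R\le C\sqrt d+C\sqrt\lambda R$, so $R\le C\sqrt d$ for small $\lambda$. We have proved (i) and (ii), and also $\|\dot X_j(r)\|_4\le C\sqrt{\lambda d}$.

For $r\le1$, \eqref{eq:free} and \eqref{eq:e} give
\[
\big|\phi_j^y(r)+\tfrac\lambda2e^{-2r}\xi(\alpha_j)\nabla_yF(X_j(0))\big|\le C\lambda^{3/2}E_j .
\]
Moreover, $\|\nabla F(X_j(0))-X_j(r)\|_2\le C\eta\sigma+C\sqrt{\lambda d}$. Since $|\xi|\le2h^2$ and $\sigma\le\sqrt d$, (iii) follows.
\end{proof}

The next lemma isolates the effect of one local error on the slow coordinate. Let $\psi=-\partial_wP$.

\begin{lem}\label{lem:taylor}
For all $j$ and $t\ge0$,
\begin{align*}
\E\big[X_{j,1}^w(t)-X_{j,0}^w(t)\big]\ge{}&\frac\eta2\int_0^tJ_\mu(t-r)\,\E\,\nabla^2\psi(X_j(r))[\phi_j(r),\phi_j(r)]\dd r\\
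&-C\mu he^{-\mu t/4}\Big(\lambda^{3/2}h^3\sqrt d+\frac{\eta\theta^2}\sigma\Big(\eta+\frac\theta\sigma\Big)\Big).
\end{align*}
\end{lem}

\begin{proof}
For a path $u$ on $[0,t]$, let $[u]_p=(\int_0^te^{\mu r/4}|u(r)|^p\dd r)^{1/p}$ for $p=1,2$, and let $[u]_\infty=\sup|u|$. By \eqref{eq:J} and Young's convolution inequality,
\begin{equation}\label{eq:Jnorm}
[\J u]_p\le C[u]_p\quad(p=1,2,\infty),\qquad|(\J u)^w(t)|\le\mu e^{-\mu t/4}[u]_1 .
\end{equation}
By Lemma~\ref{lem:local}(i) and \eqref{eq:omega}, $[\phi_j]_2+[\phi_j]_\infty\le C\lambda E_j$ and $[\bar\phi_j]_1\le C|\bar e_j|$.

Fix all the randomness, and let $D_i=\partial_s^iX_{j,s}$. Differentiating \eqref{eq:duhamel}, with the derivatives of $P$ evaluated along $X_{j,s}$, we get
\begin{align*}
D_1&=\phi_j-\eta\J\big(\nabla^2P\,D_1\big),\\
D_2&=-\eta\J\big(\nabla^2P\,D_2+\nabla^3P[D_1,D_1]\big),\\
D_3&=-\eta\J\big(\nabla^2P\,D_3+3\nabla^3P[D_1,D_2]+\nabla^4P[D_1,D_1,D_1]\big).
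\end{align*}
For small $\eta$, the operator $\eta\J\nabla^2P$ has norm at most $1/2$ in each of the three norms. So \eqref{eq:P} gives, uniformly in $s$,
\[
[D_1]_2+[D_1]_\infty\le C\lambda E_j,\quad[D_1-\phi_j]_2\le C\eta\lambda E_j,\quad
[D_2]_1\le\frac{C\eta\lambda^2E_j^2}\sigma,\quad[D_3]_1\le\frac{C\eta\lambda^3E_j^3}{\sigma^2}.
\]
We now apply the second bound of \eqref{eq:Jnorm} to each equation.

At $s=0$, the coefficients of the first equation do not depend on $\alpha_j$. So the average $\bar D_1$ of $D_1$ over $\alpha_j$ solves the same equation with $\bar\phi_j$ in place of $\phi_j$, and $[\bar D_1]_1\le C|\bar e_j|$. By \eqref{eq:free}, $|\bar\phi_j^w(t)|\le C\mu e^{-\mu t/2}|\bar e_j|$. Therefore
\[
|\bar D_1^w(t)|\le C\mu e^{-\mu t/4}|\bar e_j| .
\]
In the second equation at $s=0$, we drop $\nabla^2P\,D_2$ and replace $D_1$ by $\phi_j$. This gives
\[
\Big|D_2^w(t)-\eta\int_0^tJ_\mu(t-r)\nabla^2\psi(X_j(r))[\phi_j(r),\phi_j(r)]\dd r\Big|\le C\mu e^{-\mu t/4}\frac{\eta^2\lambda^2E_j^2}\sigma .
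\]
The third equation gives $|D_3^w(t)|\le C\mu e^{-\mu t/4}\eta\lambda^3E_j^3/\sigma^2$ for all $s$.

Insert these three bounds into Taylor's formula for $s\mapsto X_{j,s}^w(t)$ and take expectations. The claim follows, since $\E|\bar e_j|\le C\lambda^{3/2}h^4\sqrt d$, $\lambda^2\E E_j^2\le Ch\theta^2$ and $\lambda^3\E E_j^3\le Ch\theta^3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\eta>0$ be a small constant, to be fixed at the end. Set
\[
\lambda=\eta^6,\qquad\mu=\frac2\kappa,\qquad\sigma=\frac{1+\theta}\eta,\qquad C_1=\eta^{-12},\qquad\Sigma=\frac{\eta\theta^2}\sigma .
\]
Since $d,\kappa\ge\lambda^{-2}$, we have $\mu\le\lambda$ and $\sigma/\sqrt d\le C\eta^5$. So Appendix~\ref{app:hard} applies, and $f\in\F_{d,\kappa}$. The assumption on $T=Nh$ gives $T\ge12\kappa$. We also have
\begin{equation}\label{eq:small}
e^{-\mu T/8}\le(h/C_1)^3\le\lambda^{3/2}h^3\le\eta,\qquad
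\lambda^{3/2}h^3\sqrt d=\frac{\sigma}{\eta\sqrt{\lambda d}}\,\Sigma\le C\eta\Sigma .
\end{equation}

Let $X$ be ULD from $0$, and let $t_j=T-jh$. Since $X_{j,1}(t_j)=X_{j+1,0}(t_{j+1})$,
\[
x_N^w-X^w(T)=\sum_{j=1}^N\big(X_{j,1}^w(t_j)-X_{j,0}^w(t_j)\big).
\]
We have $\sum_j\mu he^{-\mu t_j/4}\le C$ and $\theta/\sigma\le\eta$. So Lemma~\ref{lem:taylor} and \eqref{eq:small} give
\begin{equation}\label{eq:sum}
\E x_N^w-\E X^w(T)\ge\frac\eta2\sum_{j=1}^N\int_0^{t_j}J_\mu(t_j-r)\,\E\,\nabla^2\psi(X_j(r))[\phi_j(r),\phi_j(r)]\dd r-C\eta\Sigma .
\end{equation}

Let $S=\{(y,w):\big||y|-\sqrt{d-1}\big|<\sigma,\ |w|<\sigma\}$. Let $\mathbf n(x)=y/|y|$, with $\mathbf n(x)=0$ if $y=0$. On $S$ we have $\psi=(|y|-\sqrt{d-1})^2/\sigma$. Its Hessian has eigenvalue $2/\sigma$ in the radial direction, and its other eigenvalues are at least $-2/|y|\ge-C/\sqrt d$. Outside $S$, $|\nabla^2\psi|\le C/\sigma$. Hence, for all $x$ and $u$,
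\begin{equation}\label{eq:hess}
\nabla^2\psi(x)[u,u]\ge\frac2\sigma\ip{\mathbf n(x)}{u^y}^2-\frac C\sigma\big(\mathbf 1_{x\notin S}+\eta\big)|u|^2 .
\end{equation}
We bound the contributions of the two terms to \eqref{eq:sum}.

For the negative term, suppose first that $t_j\le T/2$, so that $jh+r\ge T/2$. A standard Gaussian vector in $\R^{d-1}$ has norm within $C$ of $\sqrt{d-1}$ in $L^2$. By \eqref{eq:var} and \eqref{eq:small},
\[
\big\||\Xi^y(jh+r)|-\sqrt{d-1}\big\|_2\le C+C\sqrt d\,e^{-\lambda T/2}\le C(1+\theta).
\]
Also $\|\Xi^w\|_2\le1$ and $1+\theta=\eta\sigma$. So Lemma~\ref{lem:local}(ii) gives
\begin{equation}\label{eq:shell}
\big\||X_j^y(r)|-\sqrt{d-1}\big\|_2+\|X_j^w(r)\|_2\le C\eta\sigma,
\end{equation}
and $\mathbb P(X_j(r)\notin S)\le C\eta^2$ by Markov's inequality. For $t_j>T/2$ we bound this probability by $1$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:local}(i) now give, for all $j$,
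\[
\E\big[(\mathbf 1_{X_j(r)\notin S}+\eta)|\phi_j(r)|^2\big]\le C\big(\eta+\mathbf 1_{t_j>T/2}\big)dh^4\omega(r)^2 .
\]
By \eqref{eq:J}, \eqref{eq:omega} and \eqref{eq:small}, the negative term lowers \eqref{eq:sum} by at most
\[
C\Sigma\sum_j\mu he^{-\mu t_j/4}\big(\eta+\mathbf 1_{t_j>T/2}\big)\le C\Sigma\big(\eta+e^{-\mu T/8}\big)\le C\eta\Sigma .
\]

For the positive term, keep only $r\in[0,1]$ and the indices with $2\le t_j\le1/\mu$. There are at least $1/(2\mu h)$ such indices. They satisfy $t_j\le T/2$ and $J_\mu(t_j-r)\ge c\mu$. By \eqref{eq:xi}, $\|\xi(\alpha_j)\|_2\ge ch^2$. By \eqref{eq:shell}, $\|X_j^y(r)\|_2\ge\sqrt d/2$. Since $\alpha_j$ is independent of $X_j$, Lemma~\ref{lem:local}(iii) gives, for small $\eta$,
\[
\big\|\ip{\mathbf n(X_j(r))}{\phi_j^y(r)}\big\|_2\ge(c-C\eta)\lambda h^2\sqrt d\ge\frac c2\sqrt h\,\theta .
\]
So the positive term contributes at least $c\Sigma$, and $\E x_N^w-\E X^w(T)\ge(c-C\eta)\Sigma$.

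It remains to compare $X(T)$ with the target. Let $\bar w$ be the mean of $w$ under the density proportional to $e^{-F}$. Lemmas~\ref{lem:contr} and~\ref{lem:mom}, applied in the original coordinates, and \eqref{eq:small} give
\[
|\E X^w(T)-\bar w|\le\sqrt\mu\,e^{-T/(2\kappa)}\sqrt{6\kappa d}\le C\lambda^{3/2}h^3\sqrt d\le C\eta\Sigma .
\]
The constants do not depend on $\eta$, so we can fix $\eta$ such that
\[
\E x_N^w-\bar w\ge c\Sigma=c\eta^2\frac{\theta^2}{1+\theta}\ge\frac c2\,\eta^2\lambda^2\min\big\{\sqrt{dh^3},\,dh^3\big\}.
\]
Returning to the original coordinates multiplies this difference by $\mu^{-1/2}=\sqrt{\kappa/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first record what two Gaussian targets require of $h$ and $N$. Both belong to $\F_{d,\kappa}$.

\begin{lem}\label{lem:gauss}
There is a universal $H\ge2$ such that, with $T=Nh$, the following hold.
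\begin{enumerate}
\item[(i)] If $f=|x|^2/2$ and $h\ge H$, then $W_2(x_N,p^*)\ge(T-1)\sqrt d$.
\item[(ii)] If $f=|x|^2/(2\kappa)$ and $T\le\kappa/16$, then $W_2(x_N,p^*)\ge D/2$.
\item[(iii)] If $f=|x|^2/(2\kappa)$, $h\le H$ and $d,\kappa\ge C$, then $W_2(x_N,p^*)\ge\big(\frac12e^{-2T/\kappa}-Ch^{3/2}/\kappa\big)D$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), consider one coordinate. The average of $x_n$ over the Brownian motion of step $n$ is $a(\alpha_n)x_{n-1}+b(\alpha_n)v_{n-1}$, where
\[
a(\alpha)=1-hk(h-\alpha h)\big(1-\tilde k(\alpha h)\big),\qquad b(\alpha)=k(h)-hk(h-\alpha h)k(\alpha h).
\]
As $h\to\infty$, $a/h^2\to\alpha/4$ and $b/h\to-1/4$ in $L^2[0,1]$. These limits are linearly independent. So, for large $h$,
\[
\E x_n^2\ge c\,\E\big[h^4x_{n-1}^2+h^2v_{n-1}^2\big]\ge h^2\E x_{n-1}^2 .
\]
The first iterate is $x_1=2\int_0^hk(h-s)\dd B_s-2hk(h-\tau)\int_0^\tau k(\tau-s)\dd B_s$, so $\|x_1\|_2\ge ch^{3/2}-\sqrt h\ge h$ for large $h$. For $N\ge1$, each coordinate of $x_N$ thus has $L^2$ norm at least $h^N\ge Nh$. Under $p^*$ this norm is $1$.

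For (ii), let $R$ be the largest $L^2$ norm among the $x_n$ and $\hat x_n$ with $n\le N$. Unroll \eqref{eq:step}. Each of these vectors equals $2\int_0^tk(t-s)\dd B_s$, for some $t\le T$ independent of $B$, minus a linear combination of earlier ones. There are at most $N$ coefficients, each at most $h/(2\kappa)$ in size. So $R\le\sqrt{Td}+TR/(2\kappa)$, which gives $R\le2\sqrt{Td}\le D/2$. Under $p^*$ the $L^2$ norm is $D$.

For (iii), apply Lemma~\ref{lem:local}(ii) with $\eta=0$, $\lambda=\mu=1/\kappa$, $j=N$, $s=1$ and $r=0$. Together with \eqref{eq:var}, it shows that, in the original coordinates,
\[
\|x_N\|_2/D\le\sqrt{1-e^{-2T/\kappa}}+Ch^{3/2}/\kappa\le1-\tfrac12e^{-2T/\kappa}+Ch^{3/2}/\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h_*=\max\{\epsilon^{2/3},\epsilon^{1/3}d^{-1/6}\}$, so that $\min\{\sqrt{dh_*^3},dh_*^3\}=\epsilon\sqrt d$. We must show that $N^*=\Theta(\frac\kappa{h_*}\log\frac1\epsilon)$. For the upper bound, take $h=ch_*$ and $N=\lceil\frac{C\kappa}h\log\frac1\epsilon\rceil$ in Theorem~\ref{thm:upper}.

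For the lower bound, suppose that $(h,N)$ achieves \eqref{eq:goal} for every $f\in\F_{d,\kappa}$. Lemma~\ref{lem:gauss}(ii) gives $T>\kappa/16$. If $h\ge H$, then part (i) gives $\kappa/16-1\le\epsilon\sqrt\kappa$, which is false for large $\kappa$. So $h\le H$, and part (iii) gives
\begin{equation}\label{eq:time}
e^{-2T/\kappa}\le2\epsilon+Ch^{3/2}/\kappa .
\end{equation}

Let $c_1,C_1$ be the constants of Theorem~\ref{thm:lower} for this $H$. Suppose that $h\ge Ah_*$, where $A$ is a large constant. Then $\epsilon\le(h/A)^{3/2}$. For large $A$ and $\kappa$, the right side of \eqref{eq:time} is at most $(h/C_1)^{3/2}$, so
\[
T\ge\frac34\kappa\log\frac{C_1}h=12\cdot\frac\kappa{16}\log\frac{C_1}h .
\]
Apply Theorem~\ref{thm:lower} with $\kappa/16$ in place of $\kappa$. It gives $f\in\F_{d,\kappa/16}\subset\F_{d,\kappa}$ with
\[
W_2(x_N,p^*)\ge\frac{c_1}4\sqrt\kappa\,A^{3/2}\epsilon\sqrt d>\epsilon D
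\]
for large $A$, which is a contradiction.

Hence $h\le Ah_*\le A\epsilon^{1/3}$. Now \eqref{eq:time} gives $e^{-2T/\kappa}\le C\sqrt\epsilon$, so $T\ge\frac\kappa8\log\frac1\epsilon$ for small $\epsilon$. Therefore
\[
N=\frac Th\ge\frac\kappa{8Ah_*}\log\frac1\epsilon .\qedhere
\]
\end{proof}

\end{document}
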